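# On the Greedy Algorithm for Covering Points with Identical Rectangles

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that points in the plane are to be covered by rectangles chosen from a prescribed family of translates of one axes-parallel rectangle. We determine how fast the greedy algorithm converges on such instances. After $tk$ steps, its relative shortfall against the best $k$ rectangles is $O((81/256)^t)$, and this is tight. For general set systems the answer is $e^{-t}$. If each rectangle contains at most $\Delta$ points, then the worst-case ratio of the greedy cover to a minimum cover is $\ln\Delta/\ln(256/81)\approx 0.869\ln\Delta$, up to an additive constant. If the rectangles may be placed anywhere, then these upper bounds still hold, and the ratio to a minimum cover by pairwise disjoint rectangles is $\ln\Delta/\ln(27/8)\approx 0.822\ln\Delta$ in the worst case, again up to an additive constant.

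**Keywords:** geometric set cover, greedy algorithm, maximum coverage, unit squares.

## 1 Introduction

Let $S$ be a set of $n$ points in the plane with non-negative weights, and let $\mathcal F$ be a family of translates of one closed, axes-parallel rectangle. For a region, or a collection of rectangles, $w(\cdot)$ denotes the total weight of the points covered. The *$k$-rectangle-cover* problem asks for $k$ members of $\mathcal F$ that cover the largest weight. In the *minimum-rectangle-cover* problem, all weights are 1, $\mathcal F$ covers $S$, and we seek the fewest members that cover $S$.

We distinguish two models. In the *prescribed* model, $\mathcal F$ is a finite family given as input. In the *free* model, it consists of all translates. In terms of facilities location under the $L_\infty$-metric, the facilities are confined to a list of candidate positions in the first model and may go anywhere in the second. By rescaling the axes, we always take the rectangles to be squares.

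The *greedy algorithm* picks $G_1,G_2,\ldots\in\mathcal F$, where $G_i$ maximizes the *gain* $g_i=w(G_i-\bigcup_{h<i}G_h)$. Ties are broken arbitrarily. Let $\mathcal G_N=\{G_1,\ldots,G_N\}$. Given $\mathcal A=\{A_1,\ldots,A_k\}\subseteq\mathcal F$ with $w(\mathcal A)>0$, we call
$$\delta_N=1-w(\mathcal G_N)/w(\mathcal A)$$
the *shortfall* after $N$ steps. When $\mathcal A$ is optimal, $\rho_k=1-\delta_k$ is the usual performance ratio.

For arbitrary set systems, $\delta_{tk}\le e^{-t}$ [NWF78]. Correspondingly, the worst-case ratio of the greedy cover to a minimum cover is $\ln\Delta+O(1)$ for sets of size at most $\Delta$ [Joh74, Lov75], and $\ln n-\ln\ln n\pm O(1)$ in terms of $n$ [Sla97].

Dasgupta, Janardan, and Sherwani [DJS93] observed that two rectangle templates suffice to make $\rho_k$ tend to $1-1/e$. Their example uses the rows and columns of a grid with geometrically varying weights, and a grid with more rows shows likewise that $e^{-t}$ cannot be improved. With one template their examples reach only $3/4$, and they asked for sharper bounds on $\rho_k$ in that case.

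Badanidiyuru, Kleinberg, and Lee [BKL12] proved that $\rho_k\ge1-(1-1/d)^d$ if there is an optimal solution such that the part of any set lying in its union is covered by $d$ of its members. They call $d$ the *covering multiplicity*. For prescribed unit squares this parameter is unbounded. Bhore, Chan, and Manurangsi [BCM26] exceed $1-1/e$ by an unspecified constant for many geometric families, including unit squares, by combining greedy steps with LP rounding. Approximation schemes based on other methods are also known [HM85, EvL10, CDRS18]. Our subject is the greedy algorithm itself.

Does the restriction to one template speed up the greedy algorithm throughout a long run, and if so, by how much? The next theorem gives the exact rate. Note that $81/256=(3/4)^4\approx0.316$, whereas $1/e\approx0.368$.

**Theorem 1** *Let $\mathcal F$ consist of translates of one axes-parallel rectangle.*

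(a) *There is an absolute constant $C$ such that $\delta_N\le C\,(81/256)^{N/k}$ for every instance in either model, every choice of $k$ members $\mathcal A$, and every $N\ge1$.*

(b) *For every integer $t\ge1$ and every $\epsilon>0$, there are an instance in the prescribed model and a $k$ for which $\delta_{tk}\ge(81/256)^t-\epsilon$, where $\mathcal A$ is optimal.* □

The constant $C$ that we obtain is large, so part (a) is informative only when $N/k$ is large. This is the range that matters for covering all the points.

**Theorem 2** *In the prescribed model, the worst-case ratio of the greedy algorithm for the minimum-rectangle-cover problem, over instances with at most $\Delta$ points in each rectangle, is*
$$\log_{256/81}\Delta\pm O(1)=(0.8690\ldots)\ln\Delta\pm O(1).$$
*Over instances with at most $n$ points, it lies between $\log_{256/81}n-O(\log\log n)$ and $\log_{256/81}n+O(1)$. The upper bounds also hold in the free model.* □

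For the free model we have the following additional bounds.

**Theorem 3** *Let $\mathcal F$ consist of all translates of one axes-parallel rectangle.*

(a) *Over unit-weight instances with at most $\Delta$ points in each translate, the worst-case ratio of the greedy cover to a smallest cover by pairwise disjoint translates is*
$$\log_{27/8}\Delta\pm O(1)=(0.8221\ldots)\ln\Delta\pm O(1).$$
*In particular, the worst-case ratio to a minimum cover is at least $\log_{27/8}\Delta-O(1)$.*

(b) *For every $\epsilon>0$, there are an instance and a $k$ with $\rho_k\le175/256+\epsilon$, where $175/256\approx0.684$.* □

We prove Theorem 1 in Sections 2 and 3. The main step shows that along any sequence of unit squares, the covering multiplicity of the newly covered parts is at most four in an amortized sense. The matching example is built on a periodic pattern of knight's moves. Theorem 2 is derived in Section 4 and Theorem 3 in Section 5. Section 6 lists some open problems.

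## 2 Proof of Theorem 1(a)

Let $W=\bigcup_jA_j$, and let $G'_i$ be the set of points of $S$ first covered by $G_i$. Let $d_i$ be the least number of members of $\mathcal A$ that together cover $G'_i\cap W$.

Our first lemma holds for every set system. It is an amortized counterpart of the bound in [BKL12].

**Lemma 1** *Let $d\ge2$ and $c\ge0$. If $d_1+\cdots+d_N\le dN+ck$, then $\delta_N\le2e^{c+2}(1-1/d)^{dN/k}$.*

**Proof** We may assume that $\delta_N>0$. Then $\lambda=g_N$ is positive, and $g_i\ge\lambda$ for all $i\le N$.

Assign each point of $S\cap W$ to one $A_j$ containing it, in such a way that the points of $G'_i\cap W$ go to only $d_i$ sets, for each $i\le N$. This is possible because the $G'_i$ are disjoint. For $1\le i\le N+1$, let $r_j(i)$ be the weight assigned to $A_j$ and not covered by $G_1,\ldots,G_{i-1}$. The greedy rule gives $r_j(i)\le g_i$ for $i\le N$, and hence $r_j(N+1)\le\lambda$.

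Put $x_i=w(G'_i-W)$, $X=\sum_{i\le N}x_i$, and $Y=\sum_jr_j(N+1)$. Since $\delta_Nw(\mathcal A)=Y-X$, we have
$$X<Y\le k\lambda\qquad\text{and}\qquad \frac{w(\mathcal A)}{k\lambda}\le\frac1{\delta_N}.\tag{1}$$

We split the decrease of $r_j$ into the parts above and below $\lambda$. Define
$$p_j(i)=\max\{r_j(i),\lambda\},\qquad s_{ij}=\frac{p_j(i)-p_j(i+1)}{g_i},$$
$$b_i=\sum_j\bigl(\min\{r_j(i),\lambda\}-\min\{r_j(i+1),\lambda\}\bigr).$$
Then $g_i=x_i+b_i+g_i\sum_js_{ij}$, where $b_i\ge0$ and $\sum_ib_i\le k\lambda-Y$. By (1),
$$\sum_{i,j}s_{ij}\ \ge\ N-\frac{X+k\lambda-Y}{\lambda}\ \ge\ N-k.\tag{2}$$

Let $\alpha=d/(d-1)$ and $\beta=1/(d-1)-\ln\alpha$. Thus $\alpha\le2$, $0<\beta<1$, and $\alpha-d\beta=d\ln\alpha$. The tangent to the convex function $-\ln(1-s)$ at $s=1/d$ is $\alpha s-\beta$. Since $p_j(i)\le g_i$, it follows that
$$\ln\frac{p_j(i)}{p_j(i+1)}\ \ge\ -\ln(1-s_{ij})\ \ge\ \alpha s_{ij}-\beta.$$
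Sum this over the pairs with $s_{ij}>0$, of which there are at most $dN+ck$. The left side is zero for the other pairs, so its sum telescopes. Using (2), we get
$$\sum_j\ln\frac{p_j(1)}{\lambda}\ \ge\ \alpha(N-k)-\beta(dN+ck)\ \ge\ dN\ln\alpha-(c+2)k.$$
On the other hand, concavity and (1) give
$$\sum_j\ln\frac{p_j(1)}\lambda\ \le\ k\ln\Bigl(1+\frac{w(\mathcal A)}{k\lambda}\Bigr)\ \le\ k\ln\frac2{\delta_N}.$$
Comparing the two bounds proves the lemma. □

Theorem 1(a) follows from Lemma 1, with $d=4$, and the next lemma, which does not use the greedy rule.

**Lemma 2** *For any finite set $S$ and any axes-parallel unit squares $A_1,\ldots,A_k$ and $G_1,\ldots,G_N$, we have $d_1+\cdots+d_N\le4N+3240k$.*

We will cover the new part of each $G_i$ by two rectangles on average, and then show that all but $O(k)$ of these rectangles need only two of the $A_j$.

### Reduction to squares with a common point

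Enlarge all the squares by the same small amount, move each one independently by a much smaller amount, and rescale. This preserves the incidences with $S$. We may therefore assume that no two squares have collinear sides and that no side lies on a line of the integer grid.

Each $G_i$ now contains exactly one integer point $z$. Group the $G_i$ according to $z$, keeping their order. Let $m_z$ be the number of $A_j$ meeting the $2\times2$ box centered at $z$. Only these $A_j$ can meet a square of the group, and $\sum_zm_z\le9k$. Groups with $m_z=0$ contribute nothing. Ignoring the squares of other groups can only increase $d_i$.

So we consider a single group and change notation accordingly. The squares $G_1,\ldots,G_N$ contain the origin in their interiors, $W=A_1\cup\cdots\cup A_m$ with $m\ge1$, and it suffices to prove
$$d_1+\cdots+d_N\le4N+360m.\tag{3}$$

A *marker* is either a corner of some $A_j$, or a point on the boundary of $W$ at which sides of two of the $A_j$ cross. Any other unit square that meets a side of $A_j$ contains an endpoint of that side. Hence the part of the side that is interior to no square is a segment, possibly empty, and only its endpoints can be crossing markers. There are $2m$ horizontal sides, so there are at most $4m$ crossing markers, and at most $8m$ markers in all.

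**Lemma 3** *Let $R$ be a closed, axes-parallel rectangle of width and height at most 1 that contains $\mu$ markers. Then $R\cap W$ can be covered by at most $2+3\mu$ of the $A_j$.*

**Proof** At most $\mu$ of the $A_j$ have a corner in $R$. Every other $A_j$ that meets $R$ contains a whole side of $R$. For each side, keep only the square of this kind that reaches farthest into $R$. This gives a cover by at most $4+\mu$ squares, which suffices if $\mu\ge1$.

Suppose that $\mu=0$. Let $\mathcal H$ and $\mathcal V$ be the squares kept for the horizontal and the vertical sides, respectively. If either collection is empty, or either covers $R$, then two squares suffice. Otherwise $R-W$ is a nonempty product of two intervals. One of its corners lies on a horizontal side of a member of $\mathcal H$ and on a vertical side of a member of $\mathcal V$. That corner is a marker in $R$, a contradiction. □

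**Lemma 4** *We can give each $G_i$ a collection of closed, axes-parallel rectangles, contained in $G_i$ and covering $G_i-\bigcup_{h<i}G_h$, so that there are at most $2N+168m$ rectangles altogether and each marker lies in at most one of them.*

**Proof** Call a line *critical* if it contains a side of some $A_j$. Every marker lies on a horizontal critical line and on a vertical one. Two of the $G_i$ are in the same *row* if no critical line passes between their top sides or between their bottom sides. The rows correspond to at most $4m+1$ intervals of heights. *Columns* are defined in the same way.

Call a corner of $G_i$ *exposed* if it lies in no earlier $G_h$. The axes cut $G_i$ into four parts, each spanned by the origin and a corner. If a corner lies in $G_h$, then so does its whole part. Thus only the parts with exposed corners need to be covered.

In each quadrant we maintain a *staircase*, initially empty, which is a union of parts of earlier squares. To *register* an exposed corner of $G_i$, we add its part to the staircase. Suppose that this swallows $\kappa$ outer corners of the staircase. Horizontal cuts through those corners divide the added region into $\kappa+1$ rectangles, whose closures we give to $G_i$.

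A registered corner is swallowed at most once, so the number of rectangles created in this way is at most twice the number of registrations. These rectangles have disjoint interiors. By general position, their boundaries contain no markers.

We process $G_1,\ldots,G_N$ in order, using the first applicable case below.

**Case 1:** Some earlier $G_h$ is in the same row and the same column as $G_i$.

Then $G_i-G_h$ is covered by two rectangles inside $G_i$. One lies between corresponding horizontal sides of the two squares, and the other between corresponding vertical sides. Neither contains a marker. We give both to $G_i$ and register nothing.

**Case 2:** At most one corner of $G_i$ is exposed.

We register that corner, if there is one.

**Case 3:** Exactly two corners are exposed, and they are the ends of one side. Moreover, some earlier square is in the row of $G_i$ if this side is horizontal, or in its column if it is vertical.

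By symmetry, let this be the top side. An earlier square higher than $G_i$ would contain one of its top corners, so $G_i$ is higher than all earlier squares. The highest earlier square, $H$, is therefore in the row of $G_i$. By symmetry again, let $H$ lie to the left of $G_i$. We register only the northeast corner of $G_i$. We then extend the uppermost of the resulting rectangles to the left side of $G_i$, without changing the northwest staircase.

To justify this, let $F$ be the first square in the row of $G_i$. All squares before $F$ lie in lower rows, so both top corners of $F$ were exposed and none of Cases 1–3 applied to it. Hence its northeast corner was registered, by Case 4 below. The height $y$ of the northeast staircase just before step $i$ thus satisfies
$$\operatorname{top}(F)\le y\le\operatorname{top}(H).$$
The extended rectangle consists of the points of $G_i$ at height at least $y$. It contains no marker, because $F$ and $G_i$ are in the same row. Together with $H$, it covers the northwest part of $G_i$.

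**Case 4:** None of the above.

We register all the exposed corners.

It remains to count the squares in Case 4. Such a square either has two opposite corners exposed, or is the first in its row or its column. There are at most $2(4m+1)$ of the latter kind.

If the northwest and southeast corners of $G_i$ are both exposed, then every earlier square lies to its northeast or to its southwest. The squares with this property therefore form a chain along which both coordinates increase. Among those in Case 4, no two share both a row and a column, so there are at most $8m+1$ of them. The same bound holds for the other diagonal.

Thus Case 4 occurs at most $24m+4$ times. We charge at most eight rectangles to each such step and at most two to every other step. The total is at most $2N+6(24m+4)\le2N+168m$. □

Applying Lemma 3 to the rectangles of Lemma 4 gives
$$\sum_id_i\le2(2N+168m)+3\cdot8m=4N+360m.$$
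This is (3), so Lemma 2 and Theorem 1(a) are proved.

## 3 Proof of Theorem 1(b)

To make Lemma 1 tight, each greedy square should take equal weight from four optimal squares. We arrange the greedy squares in piles that slide along a diagonal, with geometrically varying weights as in [DJS93]. Diagonal sliding was also used by Dumitrescu and Tóth [DT17], against a different, online greedy rule. Here many piles must be interlocked so that each optimal square is visited by four of them in turn.

All squares in this section have side 3. Let $L$ be a positive multiple of 4. For each *level* $r=0,\ldots,L-1$, let $w_r=\lfloor3(4/3)^r\rfloor$ and $e_r=(\eta_r,\eta_r)$, where
$$1/4>\eta_0>\eta_1>\cdots>\eta_{L-1}>0.$$
The weights are strictly increasing, and
$$w_{r+4}\ge3w_r,\qquad w_0+\cdots+w_r<4w_r.\tag{4}$$
The first inequality holds because $(4/3)^4>3$. The second holds because $\sum_{s<r}w_s\le9((4/3)^r-1)<3w_r$.

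Let
$$B=[-1,2]^2,\qquad K=\{(-1,2),\ (1,2),\ (2,1),\ (2,-1)\}.$$
We call $(1,2)$ and $(2,1)$ the *middle* points of $K$. The other two are corners of $B$.

There is a *pile* $(v,\sigma)$ for every $v=(a,b)\in\{0,\ldots,L-1\}^2$ and every sign $\sigma$. Its *phase* is $(a+b)\bmod2$ if $\sigma=+$, and $2+((a+b)\bmod2)$ if $\sigma=-$. For each level $r$ congruent to its phase modulo 4, the pile contributes

- the *pile square* $5v+\sigma(B+e_r)$ to $\mathcal F$, and
- the four points $5v+\sigma(K+e_r)$, each of weight $w_r$, to $S$.

We say that the square *owns* these four points. The *anchor* of a point is the integer point obtained by omitting $e_r$. Each level has $L^2/2$ pile squares.

The remaining members of $\mathcal F$ form $\mathcal A$. They are the $k=2(L+1)^2$ squares
$$A_v=5v+[\tfrac12,\tfrac72]\times[\tfrac32,\tfrac92],\qquad A'_v=5v+[\tfrac32,\tfrac92]\times[\tfrac12,\tfrac72],$$
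where $v\in\{-1,\ldots,L-1\}^2$.

**Lemma 5** (i) *The points in a pile square are exactly those that it owns and the middle points of the higher levels of its pile.* (ii) *$\mathcal A$ covers $S$, and each member of $\mathcal A$ contains at most one point of each level.*

**Proof** For (i), translate and reflect so that the square is $B+e_r\subseteq[-1,9/4]^2$. A point belonging to a different $v$ has a coordinate of absolute value at least $11/4$. A point of the pile with the same $v$ and the opposite sign has a coordinate at most $-2$. So only the square's own pile matters.

In that pile, every point of a level $s<r$ has a coordinate $2+\eta_s>2+\eta_r$. At a level $s>r$, each corner point has a coordinate $-1+\eta_s<-1+\eta_r$, while both middle points lie in the square.

For (ii), note that the sides of the members of $\mathcal A$ have half-integer coordinates. Hence a point lies in one of them exactly when its anchor does. Modulo 5, the anchors are the eight points $(\pm1,\pm2)$ and $(\pm2,\pm1)$. The table lists the possible anchors in $A_v$ and $A'_v$, relative to $5v$.

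| anchor in $A_v$ | its pile | anchor in $A'_v$ | its pile |
|---|---|---|---|
| $(1,2)$ | $(v,+)$ | $(2,1)$ | $(v,+)$ |
| $(2,4)$ | $(v+(0,1),+)$ | $(4,2)$ | $(v+(1,0),+)$ |
| $(1,3)$ | $(v+(0,1),-)$ | $(3,1)$ | $(v+(1,0),-)$ |
| $(3,4)$ | $(v+(1,1),-)$ | $(4,3)$ | $(v+(1,1),-)$ |

All eight residues occur, so every point is covered. The four piles listed for each square have four different phases, so no level occurs twice in it. □

**Lemma 6** *However ties are broken, the greedy algorithm covers $S$ by picking all the pile squares, in order of decreasing level.*

**Proof** Suppose that the squares picked so far are those of levels above $r$, together with a proper subset of those of level $r$. By Lemma 5(i), the covered points are exactly the points that these squares own. Each remaining square of level $r$ therefore has gain $4w_r$.

By Lemma 5(ii) and (4), a member of $\mathcal A$ has gain at most $w_0+\cdots+w_r<4w_r$.

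Consider a pile square of level $s<r$, and let $s'$ be the largest level with $s'\le r$ and $s'\equiv s\pmod4$. If $s'=s$, then its gain is $4w_s<4w_r$. Otherwise, by Lemma 5(i) and (4), its gain is at most
$$2w_{s'}+4(w_{s'-4}+w_{s'-8}+\cdots+w_s)<2w_{s'}+4\cdot\tfrac12w_{s'}\le4w_r.$$
So the next choice is a remaining square of level $r$. □

Now fix $t$ and let $L$ tend to infinity. The family $\mathcal A$ is optimal, with $w(\mathcal A)=2L^2\sum_{r<L}w_r$. The first $2L^2t$ greedy steps cover exactly the top $4t$ levels. The next $tk-2L^2t=t(4L+2)$ steps gain at most $4w_{L-1}$ each, and so together they gain an $O(t/L)$ fraction of $w(\mathcal A)$. Hence
$$\delta_{tk}\ \ge\ \frac{\sum_{r<L-4t}w_r}{\sum_{r<L}w_r}-O(t/L).$$
The right side tends to $(3/4)^{4t}$, which proves Theorem 1(b).

## 4 The greedy ratio for the minimum-rectangle-cover problem

We now prove Theorem 2. Let $\mathcal A$ be a minimum cover, of size $k$, in either model. Then $w(\mathcal A)=n\le k\Delta$. Put $t=\lceil\log_{256/81}(C\Delta)\rceil$. By Theorem 1(a), at most $n/\Delta\le k$ points remain uncovered after $tk$ steps. The greedy algorithm therefore finishes within $(t+1)k$ steps. This gives both upper bounds, since we may always take $\Delta=n$.

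For the lower bounds, we remove the weights from the instance of Section 3. Enlarge all the squares by the same small amount, so that the incidences are unchanged and no point lies on a boundary. Then replace each point of weight $w_r$ by $w_r$ distinct nearby points of weight 1.

By Lemma 6, the greedy cover has $L^3/2$ squares, while $\mathcal A$ has $2(L+1)^2$. The ratio is thus at least
$$\frac L4\Bigl(\frac L{L+1}\Bigr)^2\ \ge\ \frac L4-\frac12.$$

No square contains more points than the first greedy square, which contains $4w_{L-1}\le9(4/3)^L$. Given a large $\Delta$, take the largest multiple $L$ of 4 with $9(4/3)^L\le\Delta$. The ratio is then at least $\log_{256/81}\Delta-O(1)$.

The total number of points is at most $18(L+1)^2(4/3)^L$. Taking the largest multiple $L$ of 4 for which this is at most $n$ gives a ratio of at least $\log_{256/81}n-O(\log\log n)$. This proves Theorem 2.

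## 5 Freely placed rectangles

In this section we prove Theorem 3. The instance of Section 3 cannot be reused, because Lemma 6 does not account for translates outside the prescribed family.

### The upper bound in Theorem 3(a)

Let $A_1,\ldots,A_k$ be pairwise disjoint unit squares covering $S$. Any $A_j$ that meets $G_i$ contains a corner of $G_i$. So $d_i\le4$, with equality only if the four corners lie in four different squares. In that situation, associate this ordered quadruple of squares with $G_i$.

Suppose that an earlier $G_h$ has the same quadruple. By symmetry, let $G_h$ lie weakly to the southwest of $G_i$, and let $A$ be the square containing both of their southwest corners. Then $G_i\cap A\subseteq G_h$. Hence $A$ is not needed to cover $G'_i$, and $d_i\le3$.

The members of a quadruple lie in the $5\times5$ box concentric with its first member. By disjointness, there are at most $25^3k$ quadruples. Therefore $\sum_{i\le N}d_i\le3N+25^3k$, and Lemma 1 gives $\delta_N=O((8/27)^{N/k})$. As in Section 4, the greedy algorithm finishes within $k(\log_{27/8}\Delta+O(1))$ steps.

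### The lower bound in Theorem 3(a)

We again use squares of side 3. Let $L$ be a positive multiple of 3, let $e_r$ be as in Section 3, and now put $w_r=\lfloor2(3/2)^r\rfloor$. These weights are strictly increasing, and the calculation used for (4) gives
$$w_{r+3}\ge3w_r,\qquad w_0+\cdots+w_r<3w_r.\tag{5}$$

Let $P=(0,3)$, $Q=(3,0)$, and $T=(3,3)$. For each $(a,b)\in\{0,\ldots,L-1\}^2$, there is a pile at the lattice point $z=a(5,1)+b(1,5)$. Its anchors are $z+P$, $z+Q$, and $z+T$. For every level $r\equiv a-b\pmod3$, the pile has three points of weight $w_r$, obtained by adding $e_r$ to its anchors.

We also group the anchors into the *triples*
$$\{z+T,\ \ z+(5,1)+P,\ \ z+(1,5)+Q\},$$
where now $-1\le a,b\le L-1$ and absent anchors are omitted. The anchors in a triple come from piles with different values of $a-b$ modulo 3, so a triple carries at most one point of each level. All its points lie in $z+[3,6]^2$.

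The nonzero lattice vectors of $L_\infty$-length at most 6 are
$$\pm(5,1),\quad\pm(1,5),\quad\pm(4,-4),\quad\pm(6,6).$$
In particular, the squares $z+[3,6]^2$ form a cover of $S$ by $(L+1)^2$ disjoint squares.

We claim that the points in any square of side 3 belong to a single pile or to a single triple. Their anchors are integer points at pairwise distance less than 4, and hence at most 3. By the list above, the only nonzero lattice vectors within distance 3 of $T-P$, $T-Q$, and $Q-P$ are $(5,1)$, $(1,5)$, and $(4,-4)$, respectively. There is none within distance 3 of the origin. So any two of the anchors share a pile or a triple. Two distinct anchors in one pile lie in different triples, so an anchor outside that pile cannot be close to both. This proves the claim.

We next show, by induction, that each greedy step newly covers exactly the three points of one level of one pile. Let $r$ be the highest level with uncovered points, so that a gain of $3w_r$ is available. By (5), a square whose points belong to one triple gains less.

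Consider a square whose points belong to the pile at $z$, and let its southwest corner be $z+(x,y)$. For it to contain the point of level $s$ anchored at $z+P$, $z+Q$, or $z+T$, we need, respectively,
$$x\le\eta_s\le y,\qquad y\le\eta_s\le x,\qquad\eta_s\le\min\{x,y\}.$$
Any two of these conditions force $\eta_s=\min\{x,y\}$. Thus at most one level contributes more than one point.

Let $s\le r$ be the highest uncovered level of this pile. If the square contains all three points of level $s$, then $x=y=\eta_s$, and it contains no point of a lower level. Otherwise, by (5), its gain is at most
$$(w_s+w_{s-3}+\cdots)+\max\{w_s,2w_{s-3}\}<\tfrac52w_s<3w_r,$$
where weights with negative indices are zero. This completes the induction. The greedy cover therefore has $L^3/3$ squares, and the ratio is at least $L^3/(3(L+1)^2)\ge(L-2)/3$.

To remove the weights, choose $0<\theta<1$ such that any two points at $L_\infty$-distance more than 3 are at distance more than $3+2\theta$. Use squares of side $3+\theta$, and replace each point of weight $w_r$ by a cluster of $w_r$ distinct points within distance $\theta/2$ of it.

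The clusters met by a new square come from points that one old square can cover. Conversely, the clusters of any such points fit entirely in one new square. Hence each greedy step covers whole clusters, and the run is as before. The enlarged covering squares remain disjoint.

Every square contains at most $3w_{L-1}\le4(3/2)^L$ points. Choosing $L$ as large as $\Delta$ permits gives the lower bound $\log_{27/8}\Delta-O(1)$.

### Proof of Theorem 3(b)

Use squares of side 2. Let $M$ be even, let $k=M^2$, and let $0<\eta<1$. For $0\le a,b<M$, place a *block* of four points $(4a+2\pm1,\,4b+2\pm1)$. The points of a block all have weight $16$, $12$, $9$, or $0$, with one value for each of the four parity classes of $(a,b)$. For $1\le a,b<M$, place a *heavy* point of weight $27-\eta$ at $(4a,4b)$.

The square centered at a heavy point also contains four block points, one of each weight. No square containing that heavy point can reach any further point. Thus the optimum is at least $(M-1)^2(64-\eta)$. A square without a heavy point contains at most four points, and it contains four of equal weight only if they form a block.

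It follows that the greedy algorithm first takes all the blocks of total weight 64, then those of weight 48, and then those of weight 36. Indeed, during these three stages a square with a heavy point gains at most $64-\eta$, $48-\eta$, and $36-\eta$, respectively. Each stage has $M^2/4$ steps, and each of the last $M^2/4$ steps gains $27-\eta$. Hence
$$\rho_k\le\frac{M^2(175-\eta)}{4(M-1)^2(64-\eta)},$$
which tends to $175/256$ as $M\to\infty$ and $\eta\to0$. This completes the proof of Theorem 3.

For comparison, the theorem of [BKL12] quoted in Section 1 applies in the free model with $d=9$. Take an optimal solution with the fewest distinct squares. Those that meet a given square lie in a box that nine translates cover, so there are at most nine of them. Thus $\rho_k\ge1-(8/9)^9>0.653$ in this model.

## 6 Conclusion

For prescribed translates of one axes-parallel rectangle, we have found the convergence rate of the greedy algorithm up to a constant factor, and its covering ratio in terms of $\Delta$ up to an additive constant. In both respects such families behave as if they had covering multiplicity four.

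We leave the following questions open. (i) In the free model, what is the coefficient of $\ln\Delta$ when the minimum cover may overlap? Theorems 2 and 3 place it between $0.822$ and $0.870$. (ii) What is the infimum of $\rho_k$ in the free model? It lies between $0.653$ and $175/256$. (iii) Is there a negative term of order $\log\log n$ in Theorem 2, as there is for general set systems [Sla97]? And (iv) what replaces $81/256$ for unit disks, or for unit cubes in three dimensions?
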